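# Probing on Interfaces for the Trace of a Permuted Lattice Matrix Inverse: From $k^d$ to $k^{d-1+o(1)}$ Linear Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing estimates the trace of the inverse of a large sparse matrix $A$ by solving one linear system for each color of a distance-$k$ coloring. On a $d$-dimensional lattice this takes order $k^d$ solves. Switzer et al. [1] extended probing to $\operatorname{Tr}(PA^{-1})$, where $P$ is a displacement by $p$ along an axis, and showed that order $k(k-p+1)^{d-1}$ colors are necessary when $p\le k$.

In this work we show that far fewer solves than colors are needed. The error left by a short-distance coloring is itself a sum of displaced traces, and a displaced trace can be moved onto the interfaces between blocks of the lattice. We apply these two facts recursively. For any nonsingular nearest-neighbor matrix on a torus of fixed dimension $d\ge2$ with sides at least $k$, we obtain an unbiased estimator that uses $k^{d-1+o(1)}$ solves. Its error bound is that of distance-$k$ probing, up to a factor subexponential in $k$. Every solve is with $A$ itself, and the remaining work per solve is nearly linear. For $p\le k<2p$, with $p$ at most half the lattice side, $O((k-p+1)^{d-1})$ solves with $A$ and $A^*$ suffice, however large $p$ is. On bounded-degree graphs with $N$ nodes and recursive separators of exponent $\alpha$, the method returns $\operatorname{Tr}(PA^{-1})$ exactly, for any permutation $P$, from $N^{\alpha+o(1)}$ solves. All results assume exact arithmetic and exact solves.

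## 1. Introduction

Many computations in statistics and physics need the trace of the inverse of a matrix that is too large to factor. In lattice quantum chromodynamics (LQCD), $A$ couples nearest neighbors on a four-dimensional torus, and $A^{-1}$ is applied with an iterative solver. Methods are therefore compared by the number of linear systems they solve, and they are required to be unbiased.

The usual approach combines the Hutchinson estimator [2] with probing [3]. Nodes within distance $k$ receive different colors, and one system is solved per color. If $A^{-1}$ decays exponentially away from its diagonal, the error decays exponentially in $k$ [5]. The colorings have been made hierarchical [4] and, recently, more economical [6]. All of them need order $k^d$ colors, because a ball of radius $k/2$ is a clique. The resulting error bound after $m$ solves decays like $\exp(-\Theta(m^{1/d}))$.

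Switzer, Stathopoulos, Romero, Laeuchli and Orginos [1] treated the displaced traces $\sum_x (A^{-1})_{x,x+pe_1}$, which arise in the calculation of parton distributions. The wanted entries now lie at distance $p$, so removing all larger entries from the error requires $k\ge p$. Their clique bound then grows at least linearly with $p$. They asked whether the number of colors can be reduced considerably, and how to treat decay in the Euclidean distance.

A better coloring cannot change these orders of growth. Neither can any other fixed set of probing vectors (Theorem 4.1). We change them by using the output of one solve to build the right-hand side of another. For nearest-neighbor matrices in fixed dimension $d\ge2$, on lattices that are large enough for the given distances, we prove the following.

- The ordinary trace, and the trace for any permutation that moves nodes by at most $k$, can be probed to distance $k$ with $k^{d-1+o(1)}$ solves (Theorem 3.2). Under exponential decay, the error bound after $m$ solves improves to $\exp(-m^{1/(d-1)-o(1)})$.
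- Probing a fixed distance beyond the displacement costs a number of solves independent of $p$. Doing so for all displacements up to $p_{\max}$ costs $O(\log p_{\max})$ solves, where colorings need order $p_{\max}$ (Theorem 3.3 and Corollary 3.4).

The construction also applies to graphs that are not lattices. When the graph has small separators it gives exact traces with a sublinear number of solves and no decay assumption (Theorem 3.5).

Several ingredients have a history. Burch and Hagen [8], following Michael and Peisa [7], placed noise on the interface between two domains to estimate propagators that cross it. This is the closest precedent for Theorem 3.3. Noise is also inserted between two propagators in the split-even estimator [9]. The commutator identity we use is standard, and splitting a matrix by levels is familiar from hierarchical matrices [13].

That interfaces govern cost is the principle of nested dissection [10] and of the domain decomposition method in [11]. These methods factor or invert submatrices of $A$. For example, incomplete selected inversion [12] takes $O(Nk^{2d-3})$ operations on $N$ nodes and, for $d\ge3$, $O(Nk^{d-2})$ memory. Very few solves are needed when the off-diagonal blocks of $A^{-1}$ have low rank [13], which we do not assume. The new element here is a recursion that treats the error of probing as a displaced trace and probes it again. To our knowledge it is the first method to lower the exponent $d$ for general nearest-neighbor matrices with only a solver for $A$ and nearly linear work per solve.

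Section 2 fixes notation and reviews probing. Section 3 presents the estimator and its analysis. Section 4 compares it with other methods through two lower bounds, and Section 5 lists open questions. The proofs are collected in Appendix A.

## 2. Background

Let $X$ be the node set of an undirected graph, with $|X|=N$. Let $A$ be a nonsingular complex matrix whose off-diagonal nonzeros lie on the edges, and write $G=A^{-1}$. We seek $\operatorname{Tr}(CG)$ for a given matrix $C$.

Our main example is the torus $\mathbb Z_{D_1}\times\dots\times\mathbb Z_{D_d}$ with nearest-neighbor edges. There $P_p$ denotes the permutation with $(P_p)_{x+pe_1,x}=1$, so that
$$\operatorname{Tr}(P_pG)=\sum_xG_{x,x+pe_1}.$$
On the torus, $\operatorname{dist}$ is either the $\ell_1$ or the Euclidean distance, with wrap-around. Throughout, $d\ge2$ is fixed, implied constants may depend on $d$, and $c_d$ denotes a positive constant depending only on $d$. If the entries of $A$ are $\nu\times\nu$ blocks, as in LQCD, the estimators apply after each probing vector is tensored with $I_\nu$.

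### 2.1 Measuring Decay

Given a metric on $X$ and $\mu\ge0$, define
$$\|M\|_\mu=\max_x\sum_y|M_{xy}|e^{\mu\operatorname{dist}(x,y)},\qquad \kappa_\mu=\|A\|_\mu\|G\|_\mu .$$
This norm is submultiplicative, so $\kappa_\mu\ge1$. We say that $M$ has *range* $\rho$ if $M_{xy}=0$ whenever $\operatorname{dist}(x,y)>\rho$. In that case $\|M\|_\mu\le e^{\mu\rho}\|M\|_0$.

On a lattice, bounds on the spectral norms of $A$ and $G$ imply exponential decay of $G$ [14]. Then $\|G\|_\mu$ is bounded independently of $N$ for some $\mu>0$. Our estimates hold for every $\mu$, and the algorithms do not use its value.

### 2.2 Probing with Noise

Suppose that the nonzero rows of a matrix $K$ lie in $S\subseteq X$, and that $S$ has been colored. Draw independent $z(x)$, uniform on $\{\pm1,\pm i\}$. Let $z_c$ equal $z$ on the nodes of color $c$ and zero elsewhere, and put $W=\sum_cz_cz_c^*$. Then
$$\sum_cz_c^*Kz_c=\operatorname{Tr}(WK)=\operatorname{Tr}(K)+\sum_{x\ne y,\ \text{same color}}\overline{z(x)}\,K_{xy}\,z(y). \tag{1}$$
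The variables $\overline{z(x)}z(y)$, $x\ne y$, have mean zero and are orthonormal. Thus any part of the last sum has variance equal to the sum of the corresponding $|K_{xy}|^2$.

For $K=P_pG$ and the $\ell_1$ distance, a $(p,k)$-coloring from [1] leaves only entries of $G$ at distance greater than $k$. Its standard deviation therefore satisfies
$$\sigma\le\sqrt N\,\|G\|_\mu\,e^{-\mu(k+1)}. \tag{2}$$
Our goal is this rate of decay from fewer solves. Since $A$ is known, a count of solves is meaningful only if the other work is small, so we bound that work as well.

## 3. Probing on Interfaces

Let $\Phi$ be a diagonal matrix with entries $\Phi(x)$. Suppose that $M_{yx}=0$ whenever $\Phi(x)=\Phi(y)$. Define $\widetilde M_{yx}=M_{yx}/(\Phi(x)-\Phi(y))$ on the remaining pairs, and zero elsewhere. With $[\Phi,K]=\Phi K-K\Phi$, we have for every $K$
$$\operatorname{Tr}(MK)=\operatorname{Tr}(\widetilde M[\Phi,K]),\qquad [\Phi,G]=G[A,\Phi]G. \tag{3}$$
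The first identity follows from $[\Phi,K]_{xy}=(\Phi(x)-\Phi(y))K_{xy}$, and the second from $GA=AG=I$. Together they give
$$\operatorname{Tr}(MG)=\operatorname{Tr}\big([A,\Phi]\,G\,\widetilde M\,G\big). \tag{4}$$
If $\Phi$ is constant on large blocks, the nonzero rows of $[A,\Phi]$ lie on the interfaces between them. Only these nodes have to be colored.

Identity (4) does not apply to $M=I$, but it does apply to the error in (1). Cut the lattice into cubes of side $r$, and give different colors to the nodes within each cube. This takes order $r^d$ colors. The error is $\operatorname{Tr}((W-I)G)$, and $W-I$ only connects different cubes. By (4), its part at distances $O(k)$ can be probed on the faces of the cubes, with order $k^d/r$ colors, and subtracted. Balancing the two costs gives order $k^{d^2/(d+1)}$ solves.

To go further, we probe the correction at a short distance too, correct its error on sparser interfaces, and repeat.

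### 3.1 The Recursive Algorithm

Let $\mathcal P_1,\dots,\mathcal P_s$ be partitions of $X$ into blocks, each refining the next. We call the blocks of $\mathcal P_s$ *tiles*. Let $S_0=X$. For $j\ge1$, let $S_j$ be the set of nodes with a neighbor in another block of $\mathcal P_j$. Then $S_0\supseteq S_1\supseteq\dots\supseteq S_s$. We assume that
$$\text{each block of }\mathcal P_{j+1}\text{ contains at most }m\text{ nodes of }S_j,\qquad 0\le j<s. \tag{5}$$

For $1\le j<s$, number the blocks of $\mathcal P_j$ inside each block of $\mathcal P_{j+1}$ by $1,2,\dots$, and let $\Phi_j(x)$ be the number of the block containing $x$. Give the tiles labels from $\{1,\dots,\chi\}$, and let $\Phi_s(x)$ be the label of the tile containing $x$. Distinct tiles connected by a nonzero of $C$ must have different labels.

Any matrix splits as $M=M^{(0)}+\dots+M^{(s)}$. The part $M^{(0)}$ keeps the pairs of nodes that share a block of $\mathcal P_1$. For $j\ge1$, the part $M^{(j)}$ keeps the pairs for which $\mathcal P_j$ is the last partition that separates them. We form $\widetilde M^{(j)}$ using $\Phi_j$. By (4),
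$$\operatorname{Tr}(CG)=\sum_{j=0}^s\operatorname{Tr}(K_j),\qquad K_0=C^{(0)}G,\qquad K_j=[A,\Phi_j]\,G\,\widetilde C^{(j)}G\quad(j\ge1). \tag{6}$$

For $j<s$, a *word of level $j$* is a product of matrices such that the nonzero rows of the product lie in $S_j$. Each factor must be one of the following:

- the matrix $G$;
- an *edge factor*, whose nonzeros lie on the edges of the graph;
- a *block factor*, which is block diagonal with respect to $\mathcal P_{j+1}$.

Each $K_j$ with $j<s$ is a word of level $j$. We also call $K_s$ a word of level $s$.

The *level-$j$ coloring* colors $S_j$. Number the nodes of $S_j$ inside each block of $\mathcal P_{j+1}$, or inside each tile if $j=s$. The color of $x$ is the pair formed by its number and $\Phi_s(x)$. By (5), there are at most $\chi m$ colors.

Let $K$ be a word of level $j$, let $W$ be the matrix in (1) for this coloring, and let $j<i<s$. Expand $\operatorname{Tr}(\widetilde W^{(i)}[\Phi_i,K])$ by the product rule. The block factors of $K$ commute with $\Phi_i$. In each remaining term, either one $G$ becomes $G[A,\Phi_i]G$, or one edge factor $E$ becomes $[\Phi_i,E]$. Rotate the product under the trace so that this new commutator comes first. We call the resulting products the *level-$i$ children* of $K$.

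**Algorithm 1.** Return $\widehat T=\sum_{j=0}^s\texttt{Probe}(K_j,j)$, where

```
Probe(K, j):
    draw fresh noise and form the vectors z_c of the level-j coloring
    t = sum over c of z_c* K z_c       # one solve per color and factor G
    for i = j+1, ..., s-1:
        for each level-i child K' of K:
            t = t - Probe(K', i)
    return t
```

Words are only applied to vectors, factor by factor. They are never formed.

**Theorem 3.1.** *Assume (5), and let $n$ be an upper bound for $\chi$ and for the number of nodes in a tile.*

*(a) $\widehat T$ is an unbiased estimator of $\operatorname{Tr}(CG)$. If there is only one tile, it equals $\operatorname{Tr}(CG)$ for every value of the noise.*

*(b) Algorithm 1 uses at most $(s+1)(2s+1)^s\chi m$ solves with $A$. The number of other operations per solve is*
$$O\big(s\operatorname{nnz}(A)+s\,m|\mathcal P_1|\log(2n)+\operatorname{nnz}(C)\big).$$

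*(c) Suppose that $C$ has range $\rho$, that tiles have diameter at most $\Delta$, and that distinct tiles with the same label are at distance at least $R+\rho+s\Delta$. Then for every $\mu\ge0$ the standard deviation of $\widehat T$ satisfies*
$$\sigma\le\sqrt{N(2s+1)^s}\;(n^2\kappa_\mu)^s\,\|C\|_0\,\|G\|_\mu\,e^{-\mu R}.$$

Every word has the form $K'BK''$, where only the factor $B$ depends on $C$. If we compute $K''z_c$ and $(K')^*z_c$, using solves with $A^*$ for the latter, the same solves serve every admissible $C$.

### 3.2 Number of Solves on a Lattice

If the blocks of $\mathcal P_j$ are cubes of side $r_j$, condition (5) asks that $r_{j+1}^d/r_j$ be at most of order $m$. The recurrence $r_{j+1}=(mr_j)^{1/d}$ converges quickly to $m^{1/(d-1)}$. This gives our main result.

**Theorem 3.2.** *Let $k\ge2$ and $s\ge1$ be integers. Let $A$ be a nonsingular nearest-neighbor matrix on a torus with all $D_i\ge k$, and let $C$ have range $k$. Put*
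$$\theta_s=\frac{d-1}{1-d^{-s}}.$$
*There is an unbiased estimator of $\operatorname{Tr}(CG)$ that uses at most $(2s)^{c_ds}k^{\theta_s}$ solves with $A$, and $O(sN\log(sk)+\operatorname{nnz}(C))$ other operations per solve. For every $\mu\ge0$,*
$$\sigma\le(2sk)^{c_ds}\,\kappa_\mu^s\,\|C\|_0\;\sqrt N\,\|G\|_\mu\,e^{-\mu(k+1)}.$$
*For $s=\lceil\log_d\log_2k\rceil+1$, the number of solves is $k^{d-1+o(1)}$.*

For a permutation, $\|C\|_0=1$. With the last choice of $s$ and bounded $\kappa_\mu$, the bound exceeds (2) by a factor $\exp(O(\log k\log\log k))$. When $\mu>0$, this factor is absorbed by increasing $k$ to $(1+o(1))k$.

Most of the gain in the exponent comes early. In four dimensions, $\theta_1=4$, $\theta_2=3.2$ and $\theta_3<3.05$.

### 3.3 Long Displacements

When $p$ is comparable to $k$, one application of (4) is enough. Cut the torus into slabs of thickness at most $p$. Every wanted entry then crosses a cut, and only the faces of the slabs need colors.

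**Theorem 3.3.** *Let $A$ be a nonsingular nearest-neighbor matrix on a torus, and let $b,\lambda$ be integers with $1\le b\le3\lambda$. There is one set of at most $68(2b+1)^{d-1}$ solves, with $A$ and $A^*$, that has the following property. For every $p$ with $\lambda\le p<2\lambda$ and $p\le D_1/2$, it gives an unbiased estimator of $\operatorname{Tr}(P_pG)$ with*
$$\sigma\le16\,\kappa_\mu\sqrt{3N/\lambda}\;\|G\|_\mu\,e^{-\mu R}\qquad\text{for all }\mu\ge0.$$
*Here $R=p+b$ for the $\ell_1$ distance and $R=\sqrt{p^2+b^2}$ for the Euclidean distance. Each value of $p$ takes $O(N)$ other operations per solve.*

Take $\lambda=p$ and $p\le k<2p$. Then distance $k$ is reached with $O((k-p+1)^{d-1})$ solves in the $\ell_1$ case, a factor of order $k$ below the clique bound of [1]. In the Euclidean case it is reached with $O(((k+1)^2-p^2)^{(d-1)/2})$ solves.

### 3.4 Multiple Displacements

The LQCD application needs a whole range of displacements. It is natural to ask for the same accuracy in each, relative to the envelope $e^{-\mu p}$ of the wanted entries.

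**Corollary 3.4.** *Fix $\varepsilon>0$ and use the $\ell_1$ distance. Let $A$ be as in Theorem 3.3, with $b\ge1$, all $D_i\ge2b$, and $2\le p_{\max}\le D_1/2$. A total of*
$$O_\varepsilon\big(b^{d-1+\varepsilon}+b^{d-1}\log p_{\max}\big)$$
*solves with $A$ and $A^*$ gives unbiased estimators of $\operatorname{Tr}(P_pG)$ for all $0\le p\le p_{\max}$, with*
$$\sigma\le(2b\kappa_\mu)^{O_\varepsilon(1)}\sqrt N\,\|G\|_\mu\,e^{-\mu(p+b)}.$$

### 3.5 Arbitrary Permutations

Let $0<\alpha<1$. A *separator tree of exponent $\alpha$* splits $X$ recursively into two parts, down to single nodes. It has depth $O(\log N)$, and splitting a set $Y$ cuts $O(|Y|^\alpha)$ edges. A torus with equal sides has such a tree with $\alpha=1-1/d$. A planar graph of bounded degree has one with $\alpha=1/2$ [17].

**Theorem 3.5.** *Let $A$ be nonsingular, and suppose that its graph has bounded degree and a given separator tree of exponent $\alpha$. For any permutation $P$, the value $\operatorname{Tr}(PA^{-1})$ can be computed exactly with $N^{\alpha+o(1)}$ solves with $A$ and $N^{1+\alpha+o(1)}$ other operations.*

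No submatrix of $A$ is required to be invertible.

## 4. Comparisons to Other Methods

In this section we use the $\ell_1$ distance. An estimator is *exact to order $k$* if, for $A=I-tH$, its error is $O(t^{k+1})$ as $t\to0$, for every $H$ with the allowed nonzero pattern and every value of the noise.

The bounds (2) and Theorem 3.2 imply this property, as does Theorem 3.3 with $k=p+b-1$. To see this, take $e^\mu=1/(2t\|H\|_0)$, so that $\|G\|_\mu\le2$ and $\kappa_\mu\le3$, and recall that the noise takes finitely many values.

### 4.1 Linear Estimators

A *linear estimator* with $m$ solves has the form $\sum_{j=1}^mu_j^*Gv_j$, where $u_j$ and $v_j$ do not depend on $A$. Classical, hierarchical and displaced probing are of this form. The order of the clique bound in [1] extends to the whole class, by the triangular-submatrix argument used in index coding [15].

**Theorem 4.1.** *Let $0\le p\le k$, $k\ge1$, and all $D_i>k$. A linear estimator of $\operatorname{Tr}(P_pG)$ that is exact to order $k$ uses at least $c_d\,k(k-p+1)^{d-1}$ solves. A linear estimator that is exact for all $A$ uses at least $N$ solves.*

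Table 1 compares these bounds with the results of Section 3.

| Task | Any linear estimator | Section 3 |
|---|---|---|
| $\operatorname{Tr}(G)$ to order $k$ | $\Omega(k^d)$ | $k^{d-1+o(1)}$ |
| $\operatorname{Tr}(P_pG)$ to order $p+b-1$, with $b\le p$ | $\Omega(p\,b^{d-1})$ | $O(b^{d-1})$ |
| Order $p+b-1$ for every $p\le p_{\max}$ | $\Omega(p_{\max}b^{d-1})$ | $O_\varepsilon(b^{d-1+\varepsilon}+b^{d-1}\log p_{\max})$ |
| $\operatorname{Tr}(P_pG)$ exactly, torus of side $L$ | $L^d$ | $L^{d-1+o(1)}$ |

*Table 1: Number of solves. The first three rows assume a sufficiently large torus.*

### 4.2 Local Schemes

One may ask whether the exponent $d-1$ can be lowered by allowing solves on subdomains or at other quark masses. We show that it cannot, as long as the other operations are local.

Let $A=I-H$, where $H$ has a $\nu\times\nu$ block on each directed edge. A *local scheme* with $m$ steps computes, for $i=1,\dots,m$,
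$$y_i=v_i+\sum_{j<i}\Lambda_{ij}w_j,\qquad w_i=(M_i\odot H)\,y_i\quad\text{or}\quad w_i=(I-M_i\odot H)^{-1}y_i,$$
and returns $\sum_i\operatorname{tr}(u_i^*w_i)$. Here $M_i\odot H$ multiplies each block of $H$ by a scalar. The vectors $u_i,v_i$ and the diagonal matrices $\Lambda_{ij}$ are scalar and are tensored with $I_\nu$. None of these data depend on $H$ or $\nu$. The class contains linear estimators, hopping parameter expansions, split-even estimators, solves on arbitrary subdomains, and their combinations.

**Theorem 4.2.** *Let all $D_i>k$. A local scheme for $\operatorname{Tr}(G)$ that is exact to order $k$ for every block size $\nu$ has at least $c_d\,k^{d-1}$ steps.*

Thus no local scheme improves on the exponent that Algorithm 1 attains with solves with $A$ alone. Algorithm 1 is not itself a local scheme, because its block factors are not diagonal. Theorem 4.2 therefore does not prove that it is optimal among all estimators.

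## 5. Conclusion

Lower bounds on the number of colors do not limit the number of solves needed for the trace of a lattice matrix inverse. Treating the error of probing as a displaced trace lowers the cost from $k^d$ to $k^{d-1+o(1)}$ solves. Probing on interfaces also removes the linear growth of the cost with the displacement.

Several questions remain. We do not know whether the factor $k^{o(1)}$ can be removed, or whether the exponent $d-1$ is optimal once nonlocal factors are allowed. Our results are asymptotic, and we have not run experiments or analyzed inexact solves. The constants may well favor colorings at the small distances now used in LQCD. The estimator of Theorem 3.3 and the case $s=2$ of Algorithm 1 are the natural ones to test first.

## Appendix A

*Proof for Theorem 3.1:*

(a) We first check that a level-$i$ child of a level-$j$ word $K$ is a word of level $i$. Since $i\ge j+1$, the function $\Phi_i$ is constant on the blocks of $\mathcal P_{j+1}$. It therefore commutes with the block factors of $K$, as used in the definition of the children.

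Both $[A,\Phi_i]$ and $[\Phi_i,E]$ are edge factors, and their nonzeros join different blocks of $\mathcal P_i$. One of them comes first in the child, so the nonzero rows of the child lie in $S_i$. The old block factors and the new factor $\widetilde W^{(i)}$ are all block diagonal with respect to $\mathcal P_{i+1}$. Hence the child is a word of level $i$.

Let $j<s$. Two nodes with the same level-$j$ color lie in different blocks of $\mathcal P_{j+1}$. Thus $W$ is the identity on $S_j$ plus $\sum_{i=j+1}^sW^{(i)}$. By (1) and (3),
$$\sum_cz_c^*Kz_c=\operatorname{Tr}(K)+\sum_{K'\text{ child of }K}\operatorname{Tr}(K')+\operatorname{Tr}(W^{(s)}K).$$
This also holds for $j=s$, where there are no children. Therefore
$$\texttt{Probe}(K)-\operatorname{Tr}(K)=\operatorname{Tr}(W^{(s)}K)-\sum_{K'}\big(\texttt{Probe}(K')-\operatorname{Tr}(K')\big).$$
Unrolling the recursion and using (6) gives
$$\widehat T-\operatorname{Tr}(CG)=\sum_K\pm\operatorname{Tr}(W_K^{(s)}K). \tag{7}$$
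The sum runs over all calls, $W_K$ is built from the noise drawn in that call, and the signs are deterministic.

Order the calls as they are executed. The word $K$ depends only on noise drawn before its own call. By Section 2.2, its term in (7) has mean zero conditionally on all earlier noise. So $\widehat T$ is unbiased, and the terms of (7) are orthogonal. If there is one tile, every $W_K^{(s)}$ is zero.

(b) Passing to a child raises the level and adds at most one $G$ and at most one edge factor. Starting from (6), a word of level $j$ therefore has at most $j+1$ factors $G$ and at most $j$ edge factors. It also has one factor derived from $C$ and at most $j$ factors of the form $\widetilde W^{(i)}$.

Let $q_i$ be the number of words of level at most $i$. A word of level less than $i$ has at most $2i-1$ children of level $i$. Including $K_i$, we get $q_0=1$ and
$$q_i\le2i\,q_{i-1}+1\le(2i+1)q_{i-1}.$$
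Thus there are at most $(2s+1)^s$ words. Each is applied to at most $\chi m$ vectors, at a cost of at most $s+1$ solves per vector.

Every word contains a $G$, so it remains to bound the cost of applying the other factors once. An edge factor costs $O(\operatorname{nnz}(A))$, and the factor derived from $C$ costs $O(N+\operatorname{nnz}(C))$. For $i<s$ and a colored node $y$,
$$(\widetilde W^{(i)}v)(y)=z(y)\sum_x\frac{\overline{z(x)}\,v(x)}{\Phi_i(x)-\Phi_i(y)}.$$
Here $x$ runs over the nodes that have the color of $y$ and lie in its block of $\mathcal P_{i+1}$, but outside its block of $\mathcal P_i$.

First sum $\overline{z(x)}v(x)$ over each color in each block of $\mathcal P_i$. What remains is one Toeplitz product for each block of $\mathcal P_{i+1}$ and each of the at most $m$ colors occurring in it. The size of this product is the number of sub-blocks. With the fast Fourier transform, the total cost is $O(N+m|\mathcal P_i|\log(2n))$. Finally, $|\mathcal P_i|\le|\mathcal P_1|$ and $N\le\operatorname{nnz}(A)$.

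(c) Define the *weight* of a word as the product of $\|\cdot\|_\mu$ over its factors $G$ and its edge factors, and of $\|\cdot\|_0$ over its other factors. All $\Phi_i$ take integer values in $[1,n]$. Hence
$$\|[A,\Phi_i]\|_\mu\le n\|A\|_\mu,\qquad\|[\Phi_i,E]\|_\mu\le n\|E\|_\mu,\qquad\|\widetilde C^{(i)}\|_0\le\|C\|_0,$$
and $\|\widetilde W^{(i)}\|_0\le n$ for $i<s$. Passing to a child multiplies the weight by at most $n^2\kappa_\mu$. By induction from (6), a word of level $j$ has weight at most $(n^2\kappa_\mu)^j\|C\|_0\|G\|_\mu$. Let $\omega$ be this bound for $j=s$.

The factor derived from $C$ has range $\rho$. Each of the at most $s$ factors $\widetilde W^{(i)}$ has range $\Delta$. Thus $\|K\|_\mu\le\omega e^{\mu(\rho+s\Delta)}$ for every word and every value of the noise.

The pairs $(x,y)$ occurring in $\operatorname{Tr}(W_K^{(s)}K)$ lie in distinct tiles with the same label. For fixed $x$, the sum of $|K_{xy}|$ over these pairs is at most
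$$e^{-\mu(R+\rho+s\Delta)}\|K\|_\mu\le\omega e^{-\mu R}.$$
Each term of (7) therefore has variance at most $N\omega^2e^{-2\mu R}$. Summing over at most $(2s+1)^s$ orthogonal terms proves the claim. $\square$

The next two proofs use a simple labeling, which works for all lattice sizes.

**Lemma A.1.** *Cut a cycle into consecutive intervals of length $r$, the last possibly shorter. For any integer $t\ge0$, the intervals can be given labels in $\{1,\dots,2t+3\}$ so that distinct intervals with the same label are at distance at least $tr+1$.*

*Proof:* Label greedily, giving different labels to intervals that are at most $t+1$ places apart in cyclic order. Each interval has at most $2t+2$ constraints. Each arc between two intervals with the same label contains at least $t+1$ other intervals, and at least $t$ of these have full length. $\square$

*Proof for Theorem 3.2:*

For $0\le j\le s$, put $a_j=(1-d^{-j})/(1-d^{-s})$, and let $r_j$ be the least power of two with $r_j\ge k^{a_j}$. Then
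$$r_0=1,\qquad k\le r_s<2k,\qquad d\,a_{j+1}-a_j=\theta_s .$$
Obtain $\mathcal P_j$ by cutting each coordinate range $\{0,\dots,D_i-1\}$ into intervals starting at the multiples of $r_j$. These partitions are nested.

A node of $S_j$ has some coordinate at an end of its interval. This also holds for $j=0$, with intervals of length one. A block of $\mathcal P_{j+1}$ therefore contains at most
$$d\cdot\frac{2r_{j+1}}{r_j}\cdot r_{j+1}^{d-1}\le2^{d+1}d\,k^{\theta_s}$$
nodes of $S_j$. So (5) holds with $m=\lfloor2^{d+1}d\,k^{\theta_s}\rfloor$.

Apply Lemma A.1 in each coordinate with $r=r_s$ and $t=sd+2$, and label each tile by its $d$-tuple of interval labels. This uses $\chi=(2sd+7)^d$ labels. Tiles have diameter at most $\Delta=dr_s$. Distinct tiles with the same label are at distance at least
$$(sd+2)r_s+1\ge(k+1)+k+s\Delta .$$
In particular, no nonzero of $C$ connects them. Theorem 3.1 applies with $\rho=k$, $R=k+1$ and $n=\max\{(2k)^d,\chi\}$. It gives the stated bounds on $\sigma$ and on the number of solves.

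Since $r_1<2k\le2D_i$, we have $|\mathcal P_1|\le3^dN/r_1^d$. Also $r_1^d\ge k^{da_1}=k^{\theta_s}$. Thus $m|\mathcal P_1|=O(N)$, which gives the operation count.

For the last statement, $d^{s-1}\ge\log_2k$, so
$$\theta_s-(d-1)=\frac{d-1}{d^s-1}\le d^{1-s}\le\frac1{\log_2k}.$$
Hence $k^{\theta_s}\le2k^{d-1}$. Since $s=O(\log\log k)$, we also have $(2s)^{c_ds}=k^{o(1)}$. $\square$

*Proof for Theorem 3.3:*

We may assume $D_1\ge2\lambda$, since otherwise there is no admissible $p$. Apply Lemma A.1 to the first coordinate with $r=\lambda$ and $t=7$. This cuts the torus into slabs with labels $\Phi\in\{1,\dots,17\}$.

The nodes $x$ and $x+pe_1$ are at distance $p$, with $\lambda\le p<2\lambda$. They therefore lie in different slabs with different labels. By (4),
$$\operatorname{Tr}(P_pG)=\operatorname{Tr}(K),\qquad K=EG\widetilde P_pG,\qquad E=[A,\Phi].$$
The nonzero rows of $K$ lie in the union $S$ of the first and last layers of the slabs. We have $|S|\le2\lceil D_1/\lambda\rceil N/D_1\le3N/\lambda$.

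In each of the other coordinates, apply Lemma A.1 with $r=1$ and $t=b-1$. Color a node of $S$ by these $d-1$ labels, by $\Phi$, and by whether it lies in the first layer of its slab. There are at most $34(2b+1)^{d-1}$ colors. The estimator is
$$\sum_cz_c^*Kz_c=\sum_c(G^*E^*z_c)^*\,\widetilde P_p\,(Gz_c).$$
It is unbiased by (1). It uses two solves per color, and neither depends on $p$.

Let $u\ne v$ have the same color. We claim that $\operatorname{dist}(v,u+pe_1)\ge R$. There are two cases.

- If $u$ and $v$ lie in the same slab, they lie in the same layer. They then differ by at least $b$ in another coordinate, and the claim follows.
- Otherwise their first coordinates are more than $7\lambda$ apart, so $\operatorname{dist}(v,u+pe_1)>5\lambda>p+b\ge R$.

By the triangle inequality and translation invariance, every $x$ satisfies
$$\operatorname{dist}(v,x+pe_1)+\operatorname{dist}(x,u)\ge R.$$
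The entries of $\widetilde P_p$ have modulus at most one, so $|K_{vu}|\le\sum_x|(EG)_{v,x+pe_1}|\,|G_{xu}|$. Summing over the nodes $u\ne v$ with the color of $v$ gives
$$\sum_u|K_{vu}|\le e^{-\mu R}\|EG\|_\mu\|G\|_\mu\le16\,\kappa_\mu\|G\|_\mu\,e^{-\mu R}.$$
The variance is at most $|S|$ times the square of this quantity. $\square$

*Proof for Corollary 3.4:*

For $p<b$, use Theorem 3.2 with $k=2b$ and a fixed $s$ such that $\theta_s\le d-1+\varepsilon$. By the remark after Theorem 3.1, one set of solves serves all these $p$. For $b\le p\le p_{\max}$, use Theorem 3.3 with $\lambda=b,2b,4b,\dots$. At most $1+\log_2p_{\max}$ values of $\lambda$ are needed. $\square$

*Proof for Theorem 3.5:*

Let the tree have depth $h$, and suppose that splitting $Y$ cuts at most $\beta|Y|^\alpha$ edges. Put $m=\lceil4\beta hN^\alpha\rceil$. Starting from $S_0=X$, let $\mathcal P_{j+1}$ consist of the maximal sets of the tree that contain at most $m$ nodes of $S_j$. Then (5) holds by construction.

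If $S_j\subseteq S_{j-1}$, each block of $\mathcal P_j$ contains at most $m$ nodes of $S_j$, and so lies in a block of $\mathcal P_{j+1}$. This in turn gives $S_{j+1}\subseteq S_j$. By induction, the partitions are nested.

Let $t_j=|S_j|/m$. An edge joining two blocks of $\mathcal P_{j+1}$ is cut when some set $Y$ with more than $m$ nodes of $S_j$ is split. At any one depth these sets are disjoint, and there are at most $t_j$ of them. Hölder's inequality gives $\sum_Y|Y|^\alpha\le t_j^{1-\alpha}N^\alpha$ at each depth. Therefore
$$|S_{j+1}|\le2\beta h\,t_j^{1-\alpha}N^\alpha,\qquad\text{so}\qquad t_{j+1}\le\tfrac12\,t_j^{1-\alpha}.$$
It follows that $t_j\le N^{(1-\alpha)^j}$. After $O(\log\log N)$ steps we have $t_j\le2$, and after one more step $t_j\le1$. The next partition is $\{X\}$.

Apply Theorem 3.1 with $s=O(\log\log N)$ and $\chi=1$. The result is exact, and the number of solves is at most $(s+1)(2s+1)^sm=N^{\alpha+o(1)}$. At most $hN/m$ sets of the tree have more than $m$ nodes, so $|\mathcal P_1|\le1+hN/m$. The other work per solve is therefore $N^{1+o(1)}$. $\square$

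*Proof for Theorem 4.1:*

Fix the noise. The estimator equals $\operatorname{Tr}(WG)$, where $W=\sum_jv_ju_j^*$ has rank at most $m$. Exactness to order $k$ gives $\operatorname{Tr}((W-P_p)H^j)=0$ for all $j\le k$.

Suppose that $\operatorname{dist}(x,y)=j$ with $1\le j\le k$. Let $H$ be the adjacency matrix of a directed shortest path from $x$ to $y$. Then $H^j$ has a single nonzero, in position $(x,y)$. For $x=y$, take $j=1$ and let $H$ have a single nonzero in position $(x,x)$. We conclude that
$$W_{yx}=(P_p)_{yx}\qquad\text{whenever }\operatorname{dist}(x,y)\le k. \tag{8}$$
If the estimator is exact for all $A$, the same argument gives $W=P_p$, and so $m\ge N$.

Now consider the box
$$Q=\Big\{0,\dots,\Big\lfloor\frac{k+p}2\Big\rfloor\Big\}\times\Big\{0,\dots,\Big\lfloor\frac{k-p}{2(d-1)}\Big\rfloor\Big\}^{d-1}.$$
Let $x,y\in Q$ with $x_1\ge y_1$. Then $|x_1-y_1-p|\le(k+p)/2$, and the other coordinates contribute at most $(k-p)/2$ to the distance. So $\operatorname{dist}(x,y+pe_1)\le k$, and (8) gives $W_{y+pe_1,x}=\delta_{xy}$.

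When $Q$ is ordered by first coordinate, the matrix $(W_{y+pe_1,x})_{x,y\in Q}$ is thus block triangular with identity blocks on the diagonal. Hence
$$m\ge|Q|\ge\frac{k+1}2\Big(\frac{k-p+1}{2(d-1)}\Big)^{d-1}.\qquad\square$$

*Proof for Theorem 4.2:*

Expand the output in powers of $H$. Because the $\Lambda_{ij}$ are diagonal, the expansion has the form $\sum_\gamma f(\gamma)\operatorname{tr}(H_\gamma)$. Here $\gamma$ runs over walks, $H_\gamma$ is the product of the blocks along $\gamma$, and $f$ does not depend on $\nu$. The expansion of $\operatorname{Tr}(G)$ has coefficient one on closed walks and zero on open walks.

Fix a walk $\gamma$ of length $\ell$, with $1\le\ell\le k$. Take $\nu=\ell$. Put a one in position $(i,i+1)$, modulo $\ell$, of the block belonging to the $i$th edge of $\gamma$, and zeros elsewhere. A product of $\ell$ blocks then has nonzero trace exactly when its edge sequence is a cyclic shift of $\gamma$. No nontrivial cyclic shift of an open walk is a walk. Comparing terms of degree $\ell$ gives two facts.

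1. If $\gamma$ is open and has length at most $k$, then $f(\gamma)=0$.
2. If $\gamma$ is closed and has length between $1$ and $k$, then $f$ is nonzero on some cyclic shift of $\gamma$.

The next step is a rank argument of the kind introduced by Nisan [16]. Fix a directed edge $e$. In each term of the expansion, a marked occurrence of $e$ is produced by one of the $m$ steps. Once that step is specified, the parts of the term before and after the occurrence are chosen independently. Hence there are functions $g_i,h_i$ such that
$$f(\gamma'e\gamma'')=\sum_{i=1}^mg_i(\gamma')\,h_i(\gamma'') \tag{9}$$
for all walks of the form $\gamma'e\gamma''$.

Let $Z_e$ be the set of nodes $w$ for which some closed walk $\gamma'_we\gamma''_w$ starts at $w$, has length at most $k/2$, and has $f\ne0$. Fix one such walk for each $w\in Z_e$. By fact 1, the matrix $\big(f(\gamma'_we\gamma''_{w'})\big)_{w,w'\in Z_e}$ is diagonal, and its diagonal entries are nonzero. By (9), its rank is at most $m$. Thus $|Z_e|\le m$.

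We now find many closed walks that these sets must meet. Let $q=\lfloor k/(12d)\rfloor$. Since $m\ge1$, we may assume $q\ge2$. Consider the $q^{2(d-1)}$ pairs
$$x\in\{0\}\times\{0,\dots,q-1\}^{d-1},\qquad y\in\{2q\}\times\{0,\dots,q-1\}^{d-1}.$$
Join $x$ to $y$ by a monotone lattice path that stays within $\ell_\infty$ distance one of the segment $xy$. Extend it by the edge $\epsilon_x$ from $x-e_1$ to $x$ and the edge $\epsilon_y$ from $y$ to $y+e_1$. Going along the extended path and back is a closed walk of length at most $4dq+4\le k/2$. By fact 2, some node $w$ on it belongs to $Z_{\epsilon_x}\cap Z_{\epsilon_y}$.

Either $w_1\ge q$ for at least half of the pairs, or $w_1\le q$ for at least half. The two cases are symmetric, so assume the first.

Fix $x$ and $w$. Suppose that $w$ is within $\ell_\infty$ distance one of both $x+t(y-x)$ and $x+t'(y'-x)$, with $t,t'\in[0,1]$. The first coordinate gives $t\ge1/4$ and $|t-t'|\le1/q$. Each other coordinate gives
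$$t\,|y_i-y_i'|\le2+|t-t'|\,|y_i'-x_i|\le3,$$
so $|y_i-y'_i|\le12$. At most $13^{d-1}$ nodes $y$ are therefore compatible with $x$ and $w$.

There are $q^{d-1}$ choices of $x$, and at most $m$ choices of $w\in Z_{\epsilon_x}$ for each. It follows that $\tfrac12q^{2(d-1)}\le q^{d-1}\,m\,13^{d-1}$, and so $m\ge\tfrac12(q/13)^{d-1}$. $\square$

## References

[1] H. Switzer, A. Stathopoulos, E. Romero, J. Laeuchli and K. Orginos. Probing for the trace estimation of a permuted matrix inverse corresponding to a lattice displacement. arXiv:2106.01275, 2021.

[2] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.* 18, 1989.

[3] J. M. Tang and Y. Saad. A probing method for computing the diagonal of a matrix inverse. *Numer. Linear Algebra Appl.* 19, 2012.

[4] A. Stathopoulos, J. Laeuchli and K. Orginos. Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. *SIAM J. Sci. Comput.* 35, 2013.

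[5] A. Frommer, M. Rinelli and M. Schweitzer. Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. arXiv:2308.07722, 2023.

[6] M. Papace, A. Frommer, J. Jimenez-Merchan, B. Lang, G. Ramirez-Hidalgo and C. Schneider. Probing and graph coloring techniques for trace estimation in Lattice QCD. arXiv:2606.00394, 2026.

[7] C. Michael and J. Peisa. Maximal variance reduction for stochastic propagators with applications to the static quark spectrum. *Phys. Rev. D* 58, 034506, 1998.

[8] T. Burch and C. Hagen. Domain decomposition improvement of quark propagator estimation. arXiv:hep-lat/0607029, 2006.

[9] L. Giusti, T. Harris, A. Nada and S. Schaefer. Frequency-splitting estimators of single-propagator traces. *Eur. Phys. J. C* 79, 2019.

[10] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10, 1973.

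[11] J. M. Tang and Y. Saad. Domain-decomposition-type methods for computing the diagonal of a matrix inverse. *SIAM J. Sci. Comput.* 33, 2011.

[12] S. Etter. Incomplete selected inversion for linear-scaling electronic structure calculations. arXiv:2001.06211, 2020.

[13] L. Lin, J. Lu and L. Ying. Fast construction of hierarchical matrix representation from matrix-vector multiplication. *J. Comput. Phys.* 230, 2011.

[14] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.

[15] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol. Index coding with side information. *IEEE Trans. Inform. Theory* 57, 2011.

[16] N. Nisan. Lower bounds for non-commutative computation. *Proc. 23rd ACM STOC*, 1991.

[17] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.
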